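\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Sel}{Sel}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Exact eigenvalue conditions for the almost sure expansion of random functional covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Latent Metric Model, each covariate vector is a noisy random projection of an infinite feature vector. Jones and Whiteley proved that this representation holds almost surely when the kernel eigenvalues satisfy $\sum_k k\lambda_k<\infty$. We determine exactly which eigenvalue sequences guarantee it, and at what rate, with no regularity condition on the sequence. The criterion is $\sum_k\lambda_k\log^2k<\infty$ when features are summed in eigenvalue order, and Tandori's strictly stronger condition when any order is allowed. Whenever a criterion fails, we construct a model with precisely the given eigenvalues, bounded eigenfunctions and bounded fourth moments, whose expansion diverges with probability one. The construction also answers Ul'yanov's 1964 question on unconditional convergence of trigonometric series: a non-decreasing weight $w$ is an unconditional convergence Weyl multiplier if and only if $\sum_k\log k/(kw(k))<\infty$.
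\end{abstract}

\section{Introduction}

The Latent Metric Model (LMM) \cite{WGR} describes a data matrix whose columns are random functions, observed with noise at hidden points of a compact metric space. Jones and Whiteley \cite{JW} analyse ridge and ridge-less regression onto such covariates. Their starting point is the identity
\begin{equation}\label{eq:rep}
\mathbf X=p^{1/2}\boldsymbol\Phi\mathbf W^\top+\sigma_x\mathbf E,
\end{equation}
where the rows of $\boldsymbol\Phi$ are Mercer features of the latent points and $\mathbf W$ is random. Each entry of $\boldsymbol\Phi\mathbf W^\top$ is an infinite series of Karhunen--Lo\`eve type, which always converges in mean square. To obtain almost sure convergence, \cite[Prop.~1]{JW} assumes that the kernel eigenvalues satisfy $\sum_kk\lambda_k<\infty$. This excludes, for example, Brownian motion.

We ask what the eigenvalues really have to satisfy. When does \eqref{eq:rep} hold almost surely? How quickly does its truncation converge? And when may the features be listed in any order, as the matrix notation suggests? We give a necessary and sufficient condition in each case.

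The sufficiency of our conditions follows quickly from the theorems of Rademacher, Menshov and Tandori on orthogonal series \cite{KS,T62}, and we claim no novelty for it. Jeong and Townsend \cite{JT} used this route for kernels with singular values $O(k^{-\alpha})$, $\alpha>1/2$. Our contribution is necessity. Tandori \cite{T57,T62} proved that the classical conditions are sharp for general orthogonal series, but those counterexamples are not available here. Each of our terms is a function of the latent point times an independent random variable, both factors form orthogonal systems, and the sizes of the terms are prescribed. Kashin asked whether such a product form improves the Rademacher--Menshov maximal inequality; see \cite[Remark~1.4]{K20}.

The closest negative results concern rearranged Fourier series, since a randomly translated function has characters as its eigenfunctions. K\"orner \cite{Ko} found a square-integrable function whose Fourier series diverges almost everywhere when summed in decreasing order of coefficients, and Nielsen \cite{N} treats all infinite compact abelian groups. For $K$ rearranged characters, maximal partial sums of order $\log K$ \emph{in $L_2$ norm} were obtained by Karagulyan \cite{K20} for the trigonometric system and by Lewko \cite{L} for the Walsh system. Divergence requires largeness \emph{in probability}, for which the best published lower bounds we know of have order $(\log K)^{1/2}$ \cite{B,K20}. We obtain order $\log K$ in probability, with all coefficients of the same variance.

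We start from a finite-ring version of Demeter's example for directional Hilbert transforms \cite{D}, which Karagulyan \cite{K20} brought to this subject. Both the values and the coefficients of that example are spread over about $\log K$ scales. The new step is to remove both spreads at once, at a polynomial cost in the number of terms. For this we borrow from cryptography: perfect randomised encodings \cite{IK,AIK}, the point-and-permute device \cite{BMR}, and an amortisation step inspired by \cite{AA}. No results from that field are assumed. We then assemble the finite examples using random translates, following Stein \cite{S}, and nested orderings, following Tandori \cite{T62}.

The material is arranged as follows.
\begin{itemize}
\item Section \ref{sec:model} recalls the classical results we use and defines the model.
\item Section \ref{sec:main} states Theorems \ref{thm:nat} and \ref{thm:any} and the two finite constructions behind them.
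\item Section \ref{sec:app} considers particular eigenvalue regimes and states Theorem \ref{thm:trig}, on trigonometric series.
\item Appendix \ref{sec:proofs} contains the proofs.
\end{itemize}

\section{Model and assumptions}\label{sec:model}

\subsection{Basics of orthogonal series}\label{sec:basics}

Let $U_1,U_2,\ldots$ be orthogonal random variables with $\E|U_k|^2\le\lambda_k$. The Rademacher--Menshov inequality \cite{KS} states that
\begin{equation}\label{eq:RM}
\Big\|\max_{r\le K}\Big|\sum_{k\le r}U_k\Big|\Big\|_2\le(2+\log_2K)\Big(\sum_{k\le K}\lambda_k\Big)^{1/2}.
\end{equation}
The Rademacher--Menshov theorem states that $\sum_kU_k$ converges a.s.\ if $\sum_k\lambda_k\log^2k<\infty$. Tandori's theorem \cite{T62} states that every fixed rearrangement of the series converges a.s.\ if
\begin{equation}\label{eq:T}
\sum_{j\ge0}\Bigg(\sum_{2^{2^j}<k\le2^{2^{j+1}}}\lambda_k\log^2k\Bigg)^{1/2}<\infty.
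\end{equation}
We also use L\'evy's inequality: for finitely many independent symmetric random vectors,
\begin{equation}\label{eq:levy}
\Pb\Big(\Big\|\sum_rV_r\Big\|\ge t\Big)\ge\tfrac12\,\Pb\Big(\max_r\|V_r\|\ge t\Big).
\end{equation}

\subsection{Definition of the Latent Metric Model}

The covariate vectors are $\mathbf x_i=[\psi_1(z_i)\,\cdots\,\psi_p(z_i)]^\top+\sigma_x\mathbf e_i$. The $z_i$ are i.i.d.\ from a Borel probability measure $\mu$ with full support in a metric space $\mc Z$, the $\psi_j$ are jointly measurable real random functions on $\mc Z$, and the $\mathbf e_i$ are noise vectors. These three ingredients are independent. The noise cancels from \eqref{eq:rep} and plays no further role.

\subsection{Assumptions and properties of the expansion}

Throughout, an LMM is understood to satisfy the following conditions from \cite{JW}.

\begin{assump}\label{A1}
The space $\mc Z$ is compact and each $\psi_j$ is mean-square continuous.
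\end{assump}
\begin{assump}\label{A2}
The $\psi_j$ are independent and $\sup_{j,z}\E|\psi_j(z)|^4<\infty$.
\end{assump}

The \emph{implicit kernel} has a Mercer expansion
\[
p^{-1}\sum_{j=1}^p\E[\psi_j(z)\psi_j(z')]=\sum_k\lambda_ku_k(z)u_k(z'),
\]
with $(u_k)$ orthonormal in $L_2(\mu)$. Finite rank raises no question of convergence, so by an \emph{eigenvalue sequence} we mean any positive, non-increasing, summable sequence. The $(i,j)$ entry of $p^{1/2}\boldsymbol\Phi\mathbf W^\top$ is $\sum_kU_k$, and its truncation error is $\Delta_r$, where
\[
U_k=u_k(z_i)\int\psi_ju_k\,\mathrm d\mu,\qquad \Delta_r=\psi_j(z_i)-\sum_{k\le r}U_k.
\]
Since $z_i$ is independent of $\psi_j$, the $U_k$ are orthogonal, and $\E U_k^2\le p\lambda_k$. Moreover $\E\Delta_r^2\le p\sum_{k>r}\lambda_k$. This last bound is derived in the proof of \cite[Prop.~1]{JW} without any decay condition.

\subsection{Notation}

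We write $\F$ for the field with three elements and $e(a)=\exp(2\pi\mathrm ia/3)$ for $a\in\F$. The characters of $\F^d$ and of $\F^{\mathbb N}$ are the maps $z\mapsto e(\langle g,z\rangle)$ with $g$ finitely supported. These groups carry their uniform probability measures. For $x=(x_0,\ldots,x_{N-1})\in\F^N$, let $v(x)$ be the least $t$ with $x_t\neq0$, and put $v(0)=N$. The letters $c,C$ denote positive constants which may change between appearances. They are absolute, except that in the proof of Theorem \ref{thm:nat} they may depend on the sequence $(\delta_r)$.

\section{Main results about almost sure convergence}\label{sec:main}

\subsection{Summation in eigenvalue order}

\begin{thm}\label{thm:nat}
Let $(\lambda_k)$ be an eigenvalue sequence. Let $(\delta_r)$ be positive and non-increasing, with $\inf_r\delta_{2r}/\delta_r>0$.
\begin{enumerate}
\item[(a)] If $\sum_k\lambda_k\delta_k^{-2}\log^2k<\infty$, then $\Delta_r=o(\delta_r)$ a.s.\ in every LMM with these eigenvalues.
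\item[(b)] Otherwise, for every $p$ there is an LMM with exactly these eigenvalues in which, for every entry, $\limsup_r|\Delta_r|/\delta_r=\infty$ a.s.
\end{enumerate}
In particular, \eqref{eq:rep} holds a.s.\ in every LMM with eigenvalues $(\lambda_k)$ if and only if $\sum_k\lambda_k\log^2k<\infty$.
\end{thm}

\subsection{Summation in arbitrary order}

\begin{thm}\label{thm:any}
Let $(\lambda_k)$ be an eigenvalue sequence.
\begin{enumerate}
\item[(a)] If \eqref{eq:T} holds, then in every LMM with these eigenvalues, each fixed rearrangement of $\sum_kU_k$ converges a.s.\ to $\psi_j(z_i)$.
\item[(b)] Otherwise, for every $p$ there are an LMM with exactly these eigenvalues and a non-random rearrangement whose partial sums are a.s.\ unbounded, for every entry.
\end{enumerate}
\end{thm}

The proofs are in Sections \ref{sec:p1} and \ref{sec:p2}. The counterexamples in both theorems have the following properties.
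\begin{itemize}
\item The latent space is $\F^{\mathbb N}$, and the $\psi_j$ are i.i.d.\ and centred. They are strictly stationary if $\lambda_{2k}=\lambda_{2k+1}$ for all $k$.
\item The eigenfunctions satisfy $|u_k|\le\sqrt2$. Hence the regularity coefficients $\beta_k$ used in \cite{JW} are at most $2$.
\item The sequence $(\lambda_k)$ may be strictly decreasing, so divergence does not rely on a choice of basis within eigenspaces.
\end{itemize}

\subsection{Two finite constructions}

Both theorems rest on the next proposition, which is proved in Section \ref{sec:pblock}. By \eqref{eq:RM} and Chebyshev's inequality, its last bound is optimal up to the value of $c$.

\begin{prop}\label{prop:block}
For every sufficiently large real $K$ there exist $d\le C\log K$, distinct characters $\gamma_1,\ldots,\gamma_{K'}$ of $\F^d$ with $K/3\le K'\le K$, a number $s>0$, and a symmetric random vector $a\in\mathbb C^{K'}$, with the following properties. If $\omega$ is uniform on $\F^d$ and independent of $a$, and $S_r=\sum_{k\le r}a_k\gamma_k(\omega)$, then
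\[
\E|a_k|^2=\frac{s}{K'}\ \text{ for all }k,\qquad \E|S_{K'}|^4\le3s,\qquad \Pb\Big(\max_r|S_r|\ge c\log K\Big)\ge cs.
\]
\end{prop}

The scales in Demeter's example are indexed by $v(x)$. We equalise them using affine maps whose fibre sizes record $v(x)$. These are constructed in Section \ref{sec:pfibre}.

\begin{prop}\label{prop:fibre}
Let $N=3^{7\rho}$ with $\rho$ a sufficiently large integer. There exist $\F$-vector spaces $\Omega,\mc Y$ of dimension at most $CN$, a map $Y:\F^N\times\Omega\to\mc Y$ and an integer-valued function $\kappa$ on $\F^N$ such that:
\begin{enumerate}
\item[(i)] $x\mapsto Y(x;\eta)$ is affine for each $\eta$;
\item[(ii)] every non-empty fibre of $\eta\mapsto Y(x;\eta)$ has $3^{\kappa(x)}$ elements;
\item[(iii)] $\kappa(x)\le N-v(x)$ for all $x$, and for each $t<N$ equality holds for all but a fraction $10^{-5}$ of the $x$ with $v(x)=t$.
\end{enumerate}
\end{prop}

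It matters that the dimension is linear in $N$. Any unbounded extra factor would leave a gap between parts (a) and (b) of our theorems.

\section{Interpretation and application of Theorems \ref{thm:nat} and \ref{thm:any}}\label{sec:app}

\subsection{Polynomial eigenvalue decay}

Jones and Whiteley consider $\lambda_k\asymp k^{-(a+2)}$ with $a>0$. The representation \eqref{eq:rep} in fact holds a.s., in any fixed order, for all $a>-1$. The root mean square truncation error is $O(r^{-(a+1)/2})$. Theorem \ref{thm:nat} gives the price of a pathwise bound: the statement
\[
\Delta_r=o\big(r^{-(a+1)/2}(\log r)^{b}\big)\quad\text{a.s.}
\]
is true of every such LMM if and only if $b>3/2$.

\subsection{Near-critical eigenvalue decay}

The sequences $k^{-1}(\log k)^{-b}$, $b>1$, are the basic examples of a fixed spectrum for which over-fitting is benign \cite{BLLT}. Table \ref{tab} shows that the boundary for \eqref{eq:rep} lies inside this family, and that the two criteria differ. Our counterexamples concern the pathwise meaning of \eqref{eq:rep}. They do not contradict any risk bound, since \eqref{eq:rep} remains valid in mean square.

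\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
order of $\lambda_k$ & condition of \cite{JW} & eigenvalue order & every order\\
\midrule
$k^{-b}$ & $b>2$ & $b>1$ & $b>1$\\
$k^{-1}(\log k)^{-b}$ & never & $b>3$ & $b>3$\\
$k^{-1}(\log k)^{-3}(\log\log k)^{-b}$ & never & $b>1$ & $b>2$\\
\bottomrule
\end{tabular}
\caption{When almost sure convergence is guaranteed. The conditions in the last two columns are necessary and sufficient.}\label{tab}
\end{table}

\subsection{Trigonometric features}

The simulations in \cite{JW} use cosine features, so it is natural to ask what happens for that basis. A positive non-decreasing sequence $w$ is an \emph{unconditional convergence Weyl multiplier} for the trigonometric system if every series $\sum_{k\in\mathbb Z}c_k\mathrm e^{2\pi\mathrm ikx}$ with $\sum_{k\ne0}|c_k|^2w(|k|)<\infty$ converges almost everywhere under each fixed rearrangement.

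Ul'yanov \cite{U} asked for a characterisation of these sequences. Karagulyan \cite{K20} proved that $\sum_k1/(kw(k))<\infty$ is necessary, and the problem is recorded as open in \cite{K26}. The following answer is proved in Section \ref{sec:p3}.

\begin{thm}\label{thm:trig}
A positive non-decreasing sequence $w$ is an unconditional convergence Weyl multiplier for the trigonometric system if and only if
\[
\sum_k\frac{\log k}{k\,w(k)}<\infty.
\]
\end{thm}

Our passage from $\F^{\mathbb N}$ to the circle does not preserve equality of variances. We therefore do not know whether the counterexamples in Theorems \ref{thm:nat} and \ref{thm:any} can have trigonometric eigenfunctions for every prescribed eigenvalue sequence.

\begin{thebibliography}{99}\small
\bibitem{AA} B. Applebaum and B. Arkis. On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate. \emph{Proc.\ TCC}, 2018.
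\bibitem{AIK} B. Applebaum, Y. Ishai and E. Kushilevitz. Cryptography in NC$^0$. \emph{SIAM J. Comput.}, 36, 2006.
\bibitem{BLLT} P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. \emph{PNAS}, 117, 2020.
\bibitem{BMR} D. Beaver, S. Micali and P. Rogaway. The round complexity of secure protocols. \emph{Proc.\ STOC}, 1990.
\bibitem{B} S. V. Bochkarev. Rearrangements of Fourier--Walsh series. \emph{Izv.\ Akad.\ Nauk SSSR Ser.\ Mat.}, 43, 1979.
\bibitem{D} C. Demeter. Singular integrals along $N$ directions in $\mathbb R^2$. \emph{Proc.\ Amer.\ Math.\ Soc.}, 138, 2010.
\bibitem{IK} Y. Ishai and E. Kushilevitz. Randomizing polynomials: a new representation with applications to round-efficient secure computation. \emph{Proc.\ FOCS}, 2000.
\bibitem{JT} S. Jeong and A. Townsend. Extending Mercer's expansion to indefinite and asymmetric kernels. arXiv:2409.16453, 2024.
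\bibitem{JW} A. Jones and N. Whiteley. Generalisation and benign over-fitting for linear regression onto random functional covariates. arXiv:2508.13895, 2025.
\bibitem{K20} G. A. Karagulyan. On Weyl multipliers of the rearranged trigonometric system. arXiv:2004.01003, 2020.
\bibitem{K26} G. A. Karagulyan. On UC-multipliers for multiple trigonometric systems. arXiv:2601.10360, 2026.
\bibitem{KS} B. S. Kashin and A. A. Saakyan. \emph{Orthogonal Series}. Amer.\ Math.\ Soc., 1989.
\bibitem{Ko} T. W. K\"orner. Divergence of decreasing rearranged Fourier series. \emph{Ann.\ of Math.}, 144:167--180, 1996.
\bibitem{L} M. Lewko. On Kolmogorov's rearrangement problem and Garsia's conjecture. arXiv:2609.18491, 2026.
\bibitem{N} Nielsen. Divergence of decreasing rearranged Fourier series on every infinite compact abelian group. arXiv:2609.03506, 2026.
\bibitem{S} E. M. Stein. On limits of sequences of operators. \emph{Ann.\ of Math.}, 74, 1961.
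\bibitem{T57} K. Tandori. \"Uber die orthogonalen Funktionen I. \emph{Acta Sci.\ Math.\ (Szeged)}, 18, 1957.
\bibitem{T62} K. Tandori. \"Uber die orthogonalen Funktionen X (unbedingte Konvergenz). \emph{Acta Sci.\ Math.\ (Szeged)}, 23, 1962.
\bibitem{U} P. L. Ul'yanov. Solved and unsolved problems in the theory of trigonometric and orthogonal series. \emph{Russian Math.\ Surveys}, 19, 1964.
\bibitem{WGR} N. Whiteley, A. Gray and P. Rubin-Delanchy. Statistical exploration of the Manifold Hypothesis. arXiv:2208.11665, 2022.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

We work with a single entry of the data matrix, so the letters $i,j,n$ are free for other uses. All counterexamples are built on $\mc Z=\F^{\mathbb N}$.

Given summable $m_i\ge0$, call a family of complex random variables $(b_\gamma)_{\gamma\in\mc C}$ \emph{admissible} if the following hold.
\begin{itemize}
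\item $\mc C$ is a disjoint union of sets $\mc C_i$, $i\ge2$, of characters which depend only on odd-numbered coordinates, and $\gamma\gamma'\ne1$ for all $\gamma,\gamma'\in\mc C$.
\item $|\mc C_i|\le2^{i-2}$, and $\E|b_\gamma|^2=2^{2-i}m_i$ for $\gamma\in\mc C_i$.
\item The family is \emph{stationary}: the law of $(b_\gamma\gamma(z))_\gamma$ does not depend on $z$.
\item The mean-square convergent sum $\Theta(z)=\re\sum_\gamma b_\gamma\gamma(z)$ has a finite fourth moment.
\end{itemize}
``Fresh coordinates'' will always mean odd-numbered coordinates not used before. A \emph{block of size $K$} is obtained by placing the characters of Proposition \ref{prop:block} on some $d$ coordinates of $\mc Z$, and multiplying all of them by one non-trivial character of other coordinates. We call that character the \emph{tag}.

\subsection{Proof of Theorem \ref{thm:nat}}\label{sec:p1}

\begin{proof}
(a) By the Rademacher--Menshov theorem, $\sum_kU_k$ converges a.s., necessarily to its mean-square limit. For the same reason $V_r=\sum_{k>r}U_k/\delta_k\to0$ a.s. Summation by parts gives $|\Delta_r|\le2\delta_r\sup_{k\ge r}|V_k|$.

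(b) Put $m_i=2^i\lambda_{2^{i+1}}$. Monotonicity and the doubling condition give $\sum_ii^2m_i\delta_{2^i}^{-2}=\infty$. Choose $t_i\to\infty$ with $t_i\le i$ so slowly that the numbers $h_i=t_i\delta_{2^i}/i$ satisfy $\sum_im_i/h_i^2=\infty$.

For each large $i$, let $\mc C_i$ be a block of size $2^{i-2}$ on fresh coordinates. Take its coefficients from Lemma \ref{lem:shot} with $(m,h)=(m_i,h_i)$, independently over $i$. Since $h_i\le\delta_1$,
\[
\E\Theta(z)^4\le3\Big(\sum_im_i\Big)^2+3\delta_1^2\sum_im_i,
\]
so the family is admissible. Let the LMM be that of Lemma \ref{lem:complete}, with each block in its given order.

Fix the latent point. By Lemma \ref{lem:shot}, and by \eqref{eq:levy} to account for the Gaussian part, the event
\[
\max_{2^i\le r<2^{i+1}}|\Delta_{2^i-1}-\Delta_r|\ge c\,t_i\delta_{2^i}
\]
has probability at least $c\min(1,m_i/h_i^2)$. These events are independent, so a.s.\ infinitely many of them occur. Since $\delta_r\le C\delta_{2^i}$ for $r\ge2^i-1$, the claim follows.
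\end{proof}

\begin{lem}\label{lem:shot}
Let $\gamma_1,\ldots,\gamma_{K'}$ be a block of size $K$, and let $m\ge0$, $h>0$. There is a stationary symmetric random vector $(b_k)$ with $\E|b_k|^2=m/K$ such that, for each $z$, the sums $\Theta_r=\re\sum_{k\le r}b_k\gamma_k(z)$ satisfy
\[
\E\Theta_{K'}^2\le m,\qquad \E\Theta_{K'}^4\le3(\E\Theta_{K'}^2)^2+3h^2m,
\]
\[
\Pb\Big(\max_r|\Theta_r|\ge ch\log K\Big)\ge c\min(1,m/h^2).
\]
\end{lem}
\begin{proof}
Let $(b_k)$ be the sum of a Poisson number of independent copies of $(ha_k\gamma_k(\omega))_k$, where $\omega\sim\mu$ and the Poisson mean is $\nu=mK'/(Kh^2s)$. The moment claims follow from Proposition \ref{prop:block} and the formula for the cumulants of a compound Poisson variable.

The tag multiplies the partial sums of each copy by an independent uniform cube root of unity $\zeta$, and $\Pb(|\re(\zeta S)|\ge|S|/2)\ge1/3$ for every $S\in\mathbb C$. So each copy has a real partial sum of modulus at least $ch\log K$ with probability at least $cs$. By \eqref{eq:levy}, the probability in the statement is at least $\frac12(1-\mathrm e^{-c\nu s})$. Finally, $\nu s\ge m/(3h^2)$.
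\end{proof}

\begin{lem}\label{lem:complete}
Let $(b_\gamma)$ be admissible for $m_i=2^i\lambda_{2^{i+1}}$, and order each $\mc C_i$. There is an orthonormal basis $(u_k)$ in which the pairs $\sqrt2\re\gamma,\sqrt2\im\gamma$, $\gamma\in\mc C_i$, appear in that order from index $2^i$ onwards. There is also an independent Gaussian process $\Xi$, with independent centred coefficients in this basis, such that i.i.d.\ copies of $\psi=\Theta+\Xi$ form an LMM with eigenvalues $(\lambda_k)$ and eigenfunctions $(u_k)$.
\end{lem}
\begin{proof}
Put $u_1=1$. Infinitely many index pairs $(2k,2k+1)$ are unused, and so are infinitely many conjugate pairs of characters. Match them up to complete the basis.

Stationarity gives $\E b_\gamma=0$ and $\E[b_\gamma b_{\gamma'}]=0$ for all $\gamma,\gamma'\in\mc C$, and $\E[b_\gamma\bar b_{\gamma'}]=0$ for $\gamma\ne\gamma'$. Hence the coefficients of $\Theta$ in the basis are centred and uncorrelated. The $k$th has variance $\lambda_k'=\lambda_{2^{i+1}}\le\lambda_k$ if $u_k$ comes from $\mc C_i$, and $\lambda_k'=0$ otherwise. Give the $k$th coefficient of $\Xi$ variance $\lambda_k-\lambda_k'$.

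Since $|u_k|\le\sqrt2$, the series for $\psi$ converges in mean square uniformly in $z$. Its limit along a sufficiently sparse subsequence is therefore a jointly measurable version with the intended coefficients. The covariance $\sum_k\lambda_ku_k(z)u_k(z')$ converges uniformly, which gives Assumption \ref{A1}. Both $\Theta$ and $\Xi$ have bounded fourth moments, which gives Assumption \ref{A2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:any}}\label{sec:p2}

We say that the index $i$, and the characters of $\mc C_i$, have \emph{level} $j$ if $2^j\le i<2^{j+1}$. Let $M_j$ be the sum of $m_i$ over level $j$.

\begin{proof}
Part (a) is Tandori's theorem together with mean-square convergence.

For (b), put $m_i=2^i\lambda_{2^{i+1}}$. For $j\ge1$, the $j$th inner sum in \eqref{eq:T} is at most $C4^j(M_j+M_{j-1})$. So $\sum_j2^jM_j^{1/2}=\infty$, and we may apply Lemma \ref{lem:nest} and then Lemma \ref{lem:complete}. List the stretches of Lemma \ref{lem:nest} one after another, with one unused index between consecutive stretches. The partial sums for $\Theta$ are then a.s.\ unbounded. Those for $\Xi$ converge a.s., because at a fixed latent point its terms are independent with summable variances.
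\end{proof}

\begin{lem}\label{lem:nest}
Suppose that $m_i\ge0$ is summable and $\sum_j2^jM_j^{1/2}=\infty$. There exist finite sets of levels $J_1<J_2<\cdots$, called stretches, with $\Sigma_l=\sum_{j\in J_l}2^jM_j^{1/2}\to\infty$. There also exist disjoint sets $I_j$ of at most $C2^j$ coordinates, and an admissible family, such that:
\begin{enumerate}
\item[(i)] each character has level $j$ in some $J_l$, and depends only on the $I_{j'}$ with $j'\in J_l$, $j'\le j$;
\item[(ii)] the characters of each stretch have a non-random order in which, for every $z$, a.s.\ for infinitely many $l$, some partial sum of $\re\sum b_\gamma\gamma(z)$ over stretch $l$ is at least $c\Sigma_l$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $L$ be a large absolute integer. The series $\sum_j2^jM_j^{1/2}$ diverges along some residue class modulo $L$. Divide the large levels of this class which have $M_j>0$ into stretches with $\Sigma_l\to\infty$. We build the stretches independently, one level at a time.

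\emph{Adding a level.} Let $y\in\F^D$ collect the coordinates of the earlier levels of the current stretch, so that $D\le C2^{j-L}$. Suppose that their characters are ordered and their coefficients are stationary. Let $S^-(y)\ge0$ be the largest real partial sum at $y$, including the empty sum. Let $\pi(y)$ be the first place in the list at which it is attained. By stationarity, $q_\pi=\Pb(\pi(y)=\pi)$ does not depend on $y$. Call the place $\pi$ \emph{heavy} if $q_\pi\ge3^{-D}/2$. There are at most $3^D$ places, so $\pi(y)$ is heavy with probability at least $1/2$.

For each heavy $\pi$ and each $i$ of level $j$, take a block of size
\[
K_{\pi,i}=q_\pi2^{i-2}3^{-D}\ge2^{i-3}9^{-D}\ge2^{i/2}.
\]
The last inequality holds when $L$ and $j$ are large. Put all these blocks on one common set of fresh coordinates. Give them distinct tags, all with coefficient $1$ on one fixed tag coordinate. This uses a set $I_j$ of at most $C2^j$ coordinates, with $C$ independent of $L$.

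For every triple $(\pi,i,y)$, take an independent vector $b^{\pi,i,y}$ from Lemma \ref{lem:shot} with $m=m_i$ and $h=M_j^{1/2}$. For each character $\gamma$ of block $(\pi,i)$, add the term
\begin{equation}\label{eq:term}
\mathbf 1[\pi(y)=\pi]\;b^{\pi,i,y}_\gamma\,\gamma.
\end{equation}
Expand it into the characters $\gamma'\gamma$, where $\gamma'$ ranges over the characters of $\F^D$, and put these in $\mc C_i$. Each resulting coefficient has second moment $3^{-D}q_\pi m_i/K_{\pi,i}=2^{2-i}m_i$. Also $|\mc C_i|\le3^D\sum_\pi K_{\pi,i}\le2^{i-2}$. The tags ensure that all characters are distinct and that no product of two is trivial. Stationarity is preserved, because $\pi(\cdot)$ commutes with translations and the $b^{\pi,i,y}$ are stationary and i.i.d.\ over $y$.

Insert the new characters belonging to $\pi$ at place $\pi$ of the old list. Order them by $i$, then by $\gamma$, then by $\gamma'$.

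\emph{Large partial sums.} At a given point, the terms \eqref{eq:term} with $\pi\ne\pi(y)$ vanish. So the new largest partial sum is at least $S^-(y)+X_j$, where $X_j\ge0$ is the largest real partial sum of the terms \eqref{eq:term} with $\pi=\pi(y)$.

Condition on the earlier levels, and suppose that $\pi(y)$ is heavy. With probability at least $1-\prod_i(1-cm_i/M_j)\ge1-\mathrm e^{-c}$, one of its blocks has a real partial sum of modulus at least $c2^jM_j^{1/2}$. The concatenation of its blocks then has a partial sum of at least half that modulus. By symmetry, the event $G_j=\{X_j\ge c2^jM_j^{1/2}\}$ has probability at least $c$.

The variable $\sum_{j\in J_l}2^jM_j^{1/2}\mathbf 1_{G_j}$ is at most $\Sigma_l$ and has mean at least $c\Sigma_l$. Hence it exceeds $c\Sigma_l/2$ with probability at least $c/2$. The stretches are independent, so (ii) follows from the Borel--Cantelli lemma.

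\emph{Fourth moments.} The contributions $\Theta^{(j)}(z)$ of successive levels are martingale differences, and Lemma \ref{lem:shot} gives $\E\Theta^{(j)}(z)^4\le6M_j^2$. By Burkholder's inequality,
\[
\|\Theta(z)\|_4^2\le C\sum_j\|\Theta^{(j)}(z)\|_4^2\le C\sum_jM_j<\infty.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:trig}}\label{sec:p3}

\begin{proof}
By monotonicity, the stated condition is equivalent to $\sum_j4^j/w(2^{2^j})<\infty$. Its sufficiency follows from Tandori's theorem and the Cauchy--Schwarz inequality, applied separately to positive and negative frequencies.

Suppose that it fails. Put $w_j=w(2^{2^{j+C_1}})$, where the absolute integer $C_1$ is fixed below. Since $(2^jw_j^{-1/2})_j\notin\ell_2$, there are $M_j\ge0$ with
\[
\sum_jw_jM_j<\infty,\qquad\sum_j2^jM_j^{1/2}=\infty.
\]
Apply Lemma \ref{lem:nest} with $m_i=2^{-j}M_j$ for $i$ of level $j$.

\emph{Passing to a torus.} Let $\theta$ be uniform on $[0,1)^{\mathbb N}$ and let $\Pi(\theta)=(\lfloor3\theta_a\rfloor)_a$, which has law $\mu$. For $g\in\F$, the Fourier coefficients of $e(g\lfloor3\theta_a\rfloor)$ are supported on the integers $k\equiv g\pmod3$, and are bounded by $C/(1+|k|)$. In particular, the functions $\gamma\circ\Pi$ have disjoint spectra for distinct $\gamma$.

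For $k\in\mathbb Z^{I_j}$ write $[k]=\prod_a(1+|k_a|)$. There is an absolute $C_0\ge1$ such that every character $\gamma$ of $\F^{I_j}$ satisfies
\[
\sum_k|\widehat{\gamma\circ\Pi}(k)|^2[k]^{1/2}\le C_0^{|I_j|}.
\]
So restricting its spectrum to $\mc K_j=\{k:[k]\le16^jC_0^{2|I_j|}\}$ removes squared norm at most $4^{-j}$. Since $\sum_k[k]^{-2}\le3^{|I_j|}$, we have $|\mc K_j|\le C^{2^j}$.

For $\gamma$ in stretch $l$, let $\tilde\gamma$ be $\gamma\circ\Pi$ with the spectrum of each factor restricted in this way. The errors $b_\gamma(\gamma\circ\Pi-\tilde\gamma)$ are orthogonal, and $\|\gamma\circ\Pi-\tilde\gamma\|_2^2\le2\cdot4^{-\min J_l}$. Apply \eqref{eq:RM} to each level, in the order induced by the stretch, and add the results. The largest partial sum of the errors over stretch $l$ then has $L_2$ norm at most $C2^{-\min J_l}\Sigma_l$, so it is a.s.\ $o(\Sigma_l)$. Therefore the partial sums of $\sum_\gamma b_\gamma\tilde\gamma(\theta)$, taken stretch by stretch, are a.s.\ unbounded.

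\emph{Passing to the circle.} A random choice shows that for some $t^{(j)}\in\{1,\ldots,|\mc K_j|^2\}^{I_j}$, the map $k\mapsto\langle k,t^{(j)}\rangle$ is injective on $\mc K_j$. Proceed through the levels in increasing order. Multiply $t^{(j)}$ by $2F+1$, where $F$ is the largest value of $|\langle k,t\rangle|$ on the product of the earlier sets $\mc K_{j'}$.

The resulting integer vector $t$ makes $k\mapsto\langle k,t\rangle$ injective on each finite product of the $\mc K_j$. Up to level $j$, its values have modulus at most $\prod_{j'\le j}C^{2^{j'}}\le2^{2^{j+C_1}}$. This fixes $C_1$.

The functions $x\mapsto\tilde\gamma(\theta+tx)$ are now trigonometric polynomials of norm at most $1$, with disjoint spectra not containing $0$. Thus $\sum_\gamma b_\gamma\tilde\gamma(\theta+tx)$ is a rearranged trigonometric series, and its coefficients satisfy $\E\sum_{k\ne0}|c_k|^2w(|k|)\le\sum_jw_jM_j<\infty$. For each $x$ the point $\theta+tx$ is uniform modulo $1$, so the partial sums are a.s.\ unbounded. By Fubini's theorem, some realisation of $(b,\theta)$ has a finite weighted sum and diverges for almost every $x$.
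\end{proof}

\subsection{Proof of Proposition \ref{prop:block}}\label{sec:pblock}

Let $N=3^{7\rho}=3n$, and identify $\F^N$ with the ring $R=\F[T]/(T^N)$. Put $\Psi(y)=e(y_{N-1})$. The additive characters of $R$ are $y\mapsto\Psi(\tau y)$, $\tau\in R$. For $y\ne0$, let $\chi(y)=\pm1$ according as the first non-zero digit of $y$ is $\pm1$. Then $\chi(yy')=\chi(y)\chi(y')$ whenever $yy'\ne0$. Call $x$ \emph{good} if $\kappa(x)=N-v(x)$ in Proposition \ref{prop:fibre}.

\begin{proof}
\emph{Step 1: an example with many scales.} Consider the pairs $(\tau,k)$ with $v(\tau)\le2n$ and $k=\tau l$ for some $l\in R$. Such a pair determines the \emph{label} $\ell=l\bmod T^n$. Order the labels lexicographically, starting from the constant term, with $0<1<2$. On $R^2$ define
\[
P_\ell(x_1,x_2)=\sum_{(\tau,k)\text{ with label }\ell}\chi(\tau)3^{v(\tau)}\Psi(\tau x_1+kx_2).
\]
Each value of $v(\tau)$ contributes $\frac23\,9^N$ to $\sum_\ell\|P_\ell\|_2^2$, so this sum is at most $2n9^N$.

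Each $k\in\tau R$ arises from $3^{v(\tau)}$ values of $l$. Hence $P_\ell=\sum_{l\equiv\ell}G(x_1+lx_2)$, where
\[
G(y)=\sum_{v(\tau)\le2n}\chi(\tau)\Psi(\tau y)=\mathrm i\sqrt3\,3^{v(y)}\chi(y)\,\mathbf 1[n-1\le v(y)<N].
\]
To see the last equality, fix $v(\tau)=j$. Summing over the digits of $\tau$ after the $j$th gives $3^{N-1-j}\mathbf 1[v(y)\ge N-1-j]$. Summing over $\tau_j=\pm1$ gives $e(y_{N-1-j})-e(-y_{N-1-j})$.

Now suppose that $v(x_2)=t\in[n,2n)$ and $x_1=-mx_2$ with $m\in R$. If $\ell$ first differs from $m$ at digit $r<n$, then
\[
P_\ell=\mathrm i\sqrt3\,3^{N-n+r+t}\chi(\ell_r-m_r)\chi(x_2).
\]
There are $3^{n-1-r}$ such labels for each value of $\ell_r$. The sum $\sum_{a<m_r}\chi(a-m_r)$ equals $-1$ if $m_r=1$, and $0$ otherwise. Therefore
\begin{equation}\label{eq:big}
\Big|\sum_{\ell\prec m}P_\ell(x_1,x_2)\Big|=3^{N+t-1/2}\,\#\{r<n:m_r=1\}.
\end{equation}

Let $\nu$ be the measure on $R^2$ with density $9^{v(x_2)}$ relative to the uniform probability measure. Let $E$ be the set of points as above for which $x_2$ is good and the count in \eqref{eq:big} is at least $n/6$. We have $\Pb(v(x_2)=t,\ x_1\in x_2R)=\frac23\,9^{-t}$. Given this event and $x_2$, the residue $m\bmod T^n$ is uniform. Thus $\nu(E)\ge n/4$ for large $n$. On $E$, the quantity \eqref{eq:big} is at least $3^{N+v(x_2)}n/11$.

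\emph{Step 2: discarding bad frequencies.} Write $P_\ell=P_\ell'+P_\ell''$, where $P'_\ell$ keeps the terms with $\tau$ good. Let $M'$ and $M''$ be the maximal moduli of the partial sums of $(P'_\ell)$ and $(P''_\ell)$. By \eqref{eq:RM} and Proposition \ref{prop:fibre}(iii), $\|M''\|_2^2\le(3n)^2\cdot10^{-5}\cdot2n9^N$. Chebyshev's inequality gives
\[
\nu\big(M''\ge3^{N+v(x_2)}n/22\big)\le484\cdot18\cdot10^{-5}n\le n/8.
\]
So there is a set $E'\subset E$ with $\nu(E')\ge n/8$ on which $M'\ge3^{N+v(x_2)}n/22$.

The sum of $\Psi(\tau lx_2)$ over $l\in R$ is $3^N\mathbf 1[\tau x_2=0]$, and exactly $3^{v(x_2)}$ elements $\tau$ satisfy $\tau x_2=0$. Hence, everywhere,
\begin{equation}\label{eq:point}
\Big|\sum_\ell P'_\ell(x_1,x_2)\Big|\le3^{N+v(x_2)}.
\end{equation}

\emph{Step 3: equalising the scales.} Replace $Y$ by the map $(x;\eta,\eta')\mapsto(Y(x;\eta),Y(x;\eta'))$, keeping the notation $Y,\Omega,\mc Y$. Its fibres now have size $9^{\kappa(x)}$. Let $\Gamma=\Omega\times\mc Y$, let $(\sigma_\eta)$ be independent uniform signs, and put
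\[
A(x;\eta,g)=\sigma_\eta\,e(\langle g,Y(x;\eta)\rangle),\qquad(\eta,g)\in\Gamma.
\]
Since $Y$ is affine in $x$, for each $y\in\Gamma$ we can write
\begin{equation}\label{eq:shift}
A(x;y)=A(0;y)\Psi(x\,\xi(y))
\end{equation}
with $\xi(y)\in R$ non-random. The Fourier coefficients of $A(x;\cdot)$ on $\Gamma$ are
\begin{equation}\label{eq:hat}
\hat A(x;\phi,r)=|\Omega|^{-1}\sum_{\eta:\,Y(x;\eta)=r}\sigma_\eta\,e(-\langle\phi,\eta\rangle).
\end{equation}
They vanish outside a non-random set $\mc S_x$ of size $|\Omega|^29^{-\kappa(x)}$. On this set they have second moment $9^{\kappa(x)}|\Omega|^{-2}$.

Let $A'$ be an independent copy of $A$, and put $Z=|\Omega|\hat A'(x_2;y_2)$. On $R^2\times\Gamma^2$ define
\[
H(x_1,x_2,y_1,y_2)=9^{-N}Z\sum_{(\tau,k):\ \tau\text{ good}}\chi(\tau)3^{v(\tau)}\Psi(\tau x_1+kx_2)A(\tau;y_1).
\]
Expand $A(\tau;\cdot)$ in its Fourier series, and substitute
\[
\hat A'(x_2;y_2)=|\Gamma|^{-1}\sum_{y\in\Gamma}A'(0;y)\Psi(x_2\xi(y))e(-\langle y,y_2\rangle).
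\]
This writes $H$ as a combination of the characters with frequencies $(\tau,k+\xi(y),\zeta,-y)$, where $\zeta\in\mc S_\tau$ and $y\in\Gamma$. These characters are distinct and non-random. Order them by the label of $(\tau,k)$, breaking ties arbitrarily. The coefficient vector is symmetric. Since $\tau$ is good, every coefficient has second moment $9^{-N}|\Gamma|^{-2}$. With $\vartheta=9^{-N}|\Omega|^2/|\Gamma|$, the sum of these second moments is
\[
s=\vartheta\,9^{-N}\sum_\ell\|P'_\ell\|_2^2\le2n\vartheta.
\]

By \eqref{eq:shift}, the part of $H$ with label $\ell$ equals
\[
9^{-N}Z\,A(0;y_1)\,P'_\ell(x_1+\xi(y_1),x_2).
\]
At a fixed point, $Z$ is a sum of independent signs with complex weights. Hence $\E|Z|^4\le3(\E|Z|^2)^2$, and $\E|Z|^2\le9^{\kappa(x_2)}\le9^{N-v(x_2)}$. With \eqref{eq:point}, this gives $\E|H|^2\le1$ and $\E|H|^4\le3\E|H|^2$ at every point. Averaging over the point gives $\E|H|^4\le3s$.

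For a uniform point, the event that $(x_1+\xi(y_1),x_2)\in E'$ and $y_2\in\mc S_{x_2}$ has probability $\vartheta\nu(E')\ge s/16$. At each such point, the Paley--Zygmund inequality gives $|Z|\ge\frac12\,3^{N-v(x_2)}$ with probability at least $3/16$. In that case some partial sum of $H$ has modulus at least $n/44$.

\emph{Step 4: adjusting the number of terms.} The group $R^2\times\Gamma^2$ has at most $3^{CN}$ elements. Take $\rho$ as large as possible subject to $3^{CN}\le K$, so that $n\ge c\log K$. Multiplying $H$ by $e(u^2)$, where $u\in\F$ is a new coordinate, splits each term into three terms of equal modulus. It does not change the moduli of the partial sums considered above. Repeat this until the number of terms lies in $[K/3,K]$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fibre}}\label{sec:pfibre}

We first construct a map with the required fibres which is not affine in $x$. We then make it affine without changing the fibre sizes. Put $Q=3^\rho$ and $B=Q^4$, so that $x$ consists of $Q^3$ consecutive segments of $B$ digits.

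\subsubsection{A map with the required fibres}

The \emph{window of length $d$ at $r$} is $(x_{r-d},\ldots,x_{r-1})$, where $x_i=0$ for $i<0$. It vanishes if $r\le v(x)$. If $x$ is uniform given $v(x)$, and $v(x)<r\le N$, then it vanishes with probability at most $3^{-d}$.

For $x\ne0$, write $v(x)=b^*B+t$ with $0\le t<B$. We estimate $b^*$ by ternary search. Let $d_h$ be the least integer with $3^{d_h}\ge10^6h^2$. Start from $b_{3\rho}=0$, and for $h=3\rho,\ldots,1$ set $b_{h-1}=b_h+g3^{h-1}$. Here $g$ is the largest element of $\{1,2\}$ for which the window of length $d_h$ at $(b_h+g3^{h-1})B$ vanishes, and $g=0$ if there is none. Put $\hat b=b_0$ and $\hat x_i=x_{\hat bB+i}$. By induction $b^*<b_h+3^h$ for every $h$, so $\hat b\ge b^*$.

We now define a map $Y_0(x;\eta)$, linear in $\eta$, which has two parts.

\emph{Coarse part.} For $1\le b<Q^3$, let $\omega_b$ be the window of length $4\rho+1$ at $bB$. For each $g\in\F^{4\rho+1}$, take a variable $\eta_{b,g}$ and the output $(\langle g,\omega_b\rangle-1)\eta_{b,g}$. For a given $b$, the kernel has dimension $B$ if $\omega_b\ne0$, and dimension $0$ otherwise.

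\emph{Fine part.} Let $d=5\rho$. For $0\le r\le B$, let
\[
\iota_r=\prod_{r-d\le i<r}(1-\hat x_i)(1+\hat x_i).
\]
This is the indicator that the window of length $d$ at $\hat bB+r$ vanishes. Denote its factors by $f_{r,1},\ldots,f_{r,2d}$. For each $1\le r\le B$, take new variables $\eta_0,\ldots,\eta_{2d},\eta'_0,\ldots,\eta'_{2d}$ and the outputs
\[
\eta_a-f_{r,a}\eta_{a-1},\quad\eta'_a-f_{0,a}\eta'_{a-1}\quad(1\le a\le2d),\qquad\eta_0-\eta_0',\quad\eta_{2d},\quad\eta'_{2d}-\eta'_0.
\]
For a given $r$, the kernel has dimension $1$ if $\iota_r=0$ and $\iota_0=1$, and dimension $0$ otherwise.

Altogether there are at most $CN$ variables, and the kernel of $Y_0(x;\cdot)$ has dimension
\[
\kappa(x)=B\,\#\{b:\omega_b\ne0\}+\iota_0\,\#\{1\le r\le B:\iota_r=0\}.
\]

We check (iii). Clearly $\kappa(0)=0$. For $x\ne0$, the first term is at most $(Q^3-1-b^*)B$. If $\hat b=b^*$, the second term is at most $B-t$. If $\hat b>b^*$, then either $\iota_0=0$ and the second term vanishes, or $\omega_{\hat b}=0$ and the bound on the first term improves by $B$. In every case $\kappa(x)\le N-v(x)$.

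Equality holds unless a window at some position beyond $v(x)$ vanishes, among those on the search path to $b^*$, the coarse windows, and the fine windows of segment $b^*$. Given $v(x)$, this has probability at most
\[
2\cdot10^{-6}\sum_{h\ge1}h^{-2}+Q^33^{-4\rho-1}+B3^{-5\rho},
\]
which is less than $10^{-5}$ for large $\rho$.

\subsubsection{Affine encodings}

Let $\mc F$ and $\mc G$ be classes of maps from $\F^N$ to $\F^a$ and to $\F^{a'}$ respectively. Say that $\mc F$ \emph{reduces to $\mc G$ with $m$ digits} if there are an injection $J:\F^a\times\F^m\to\F^{a'}$ and permutations $\pi_{f,x}$ of $\F^m$ such that, for all $f\in\mc F$ and $\eta\in\F^m$, the map
\[
g_{f,\eta}:x\mapsto J\big(f(x),\pi_{f,x}(\eta)\big)
\]
belongs to $\mc G$. The injection $J$ must not depend on $f$ or $x$. Let $\cost(\mc F)$ be the least $m$ for which $\mc F$ reduces to a class of affine maps.

The cost of a Cartesian product of classes is at most the sum of their costs. A reduction of $\mc F$ to $\mc G$ with $m$ digits gives $\cost(\mc F)\le m+\cost(\mc G)$. Indeed, if $(J',\pi')$ reduces $\mc G$ to affine maps, use the injection $(y,r,r')\mapsto J'(J(y,r),r')$ and the permutations $(\eta,\eta')\mapsto(\pi_{f,x}(\eta),\pi'_{g_{f,\eta},x}(\eta'))$.

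Call a class of $\F$-valued maps \emph{closed} if it is preserved by composition with every map $\F\to\F$. Let $\mc J_d$ be the closed class of functions of at most $d$ coordinates. For closed classes $\mc B,\mc G$, let $\Sel(\mc B,\mc G)$ be the closed class of maps $x\mapsto g_{b(x)}(x)$, with $b\in\mc B$ and $g_0,g_1,g_2\in\mc G$.

\begin{lem}\label{lem:enc}
Let $\mc B$ and $\mc G$ be closed.
\begin{enumerate}
\item[(a)] $\cost(\Sel(\mc B,\mc G))\le4+2\cost(\mc B)+3\cost(\mc G)$.
\item[(b)] $\cost(\mc J_d)\le2\cdot3^d$.
\item[(c)] The class of maps $x\mapsto\alpha+\beta\sum_{q\in\F^\rho}f_q(x)$, with $\alpha,\beta\in\F^\rho$ and $f_q\in\mc G$, has cost at most $2Q(1+\cost(\mc G))$.
\end{enumerate}
\end{lem}
\begin{proof}
In each case, fix one representation of every member of the class.

(a) Let $\pi_{f,x}$ send $(\theta,\eta_0,\eta_1,\eta_2)$ to $(u,r_0,r_1,r_2)$, where $u=b(x)+\theta$ and $r_a=g_{a-\theta}(x)+\eta_a$. Let $J(y,u,r)=(u,r,r_u-y)$. When $y=f(x)$, the last component is $\eta_{b(x)+\theta}$, which is a function of $b(x)$. So two components lie in $\mc B$ and three lie in $\mc G$.

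(b) A member of $\mc J_1$ has the form $f(x)=\beta x_i^2+\text{(affine)}$. Let $\pi_{f,x}(\eta_1,\eta_2)=(x_i+\eta_1,\beta x_i+\eta_2)$ and $J(y,r_1,r_2)=(r_1,r_2,y-r_1r_2)$. The result is affine in $x$, so $\cost(\mc J_1)\le2$. Since $\mc J_d\subset\Sel(\mc J_1,\mc J_{d-1})$, part (a) gives $\cost(\mc J_d)\le2\cdot3^d-4$ by induction.

(c) Use $2Q$ digits $(\eta_q,\eta'_q)_q$. Let $\pi_{f,x}$ send them to $r_q=f_{q-\beta}(x)+\eta_q$ and $r_q'=f_q(x)+\eta'_q$. Let
\[
J(y,r,r')=\Big(r,\ r',\ y-\sum_q(r_q-r_q')q\Big).
\]
We have $\sum_q(f_{q-\beta}-f_q)q=\beta\sum_qf_q$. So when $y=f(x)$, the last component is $\alpha-\sum_q(\eta_q-\eta_q')q$, which is constant in $x$. The other $2Q$ components lie in $\mc G$.
\end{proof}

Part (c) encodes $\rho$ multiples of a sum at about twice the cost of one. This saving offsets the logarithmic window length in the fine part.

\subsubsection{Completing the proof}

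The decision at step $h$ of the search belongs to $\mc J_{2d_h}$, which has cost at most $Ch^4$. Put $\mc T_0=\mc J_1$ and $\mc T_h=\Sel(\mc J_{2d_h},\mc T_{h-1})$. Since $\sum_hh^43^{-h}<\infty$, Lemma \ref{lem:enc}(a) gives $\cost(\mc T_{2\rho})\le CQ^2$.

Run the same recursion over $2\rho<h\le3\rho$, starting from the constant functions. This gives a closed class $\mc V$, of cost at most $C\rho^4Q$, which contains every $\F$-valued function of $b_{2\rho}$. Hence $\mc G=\Sel(\mc V,\mc T_{2\rho})$ has cost at most $CQ^2$.

Index the $Q$ possible values of $b_{2\rho}$ by $q\in\F^\rho$. For each $-d\le i<B$, we have $\hat x_i=\sum_qf_q(x)$ with $f_q\in\mc G$. Here $f_q$ is the indicator that the search passes through $q$, multiplied by the value that $\hat x_i$ takes when the search is continued from $q$.

The coarse outputs of $Y_0$ are already affine in $x$. Each of the $B(4d+3)$ fine outputs has the form $\alpha+\beta\hat x_i$, where $\alpha,\beta\in\F$ depend on $\eta$ and the index $i$ does not. Group the outputs with the same $i$ into vectors of length $\rho$, padding with zeros. This produces at most $B(4d+3)/\rho+B+d\le CB$ vectors. By Lemma \ref{lem:enc}(c), each lies in a class of cost at most $CQ^3$.

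All the maps $f_\eta=Y_0(\cdot\,;\eta)$ therefore lie in a single class of cost at most $CBQ^3=CN$. With the corresponding $J$ and $\pi$, define
\[
Y(x;\eta,\eta')=J\big(Y_0(x;\eta),\,\pi_{f_\eta,x}(\eta')\big).
\]
This map is affine in $x$ and has at most $CN$ variables $(\eta,\eta')$. Its fibre over $J(y,r)$ is
\[
\big\{(\eta,\pi_{f_\eta,x}^{-1}(r)):Y_0(x;\eta)=y\big\},
\]
which has $3^{\kappa(x)}$ elements if it is non-empty.

It remains to bound $\dim\mc Y$. There are fewer than $3^N|\Omega|^2$ non-zero differences between two values of $Y$ with the same $x$. With positive probability, a uniformly random linear map into $\F^{N+2\dim\Omega}$ sends none of them to zero. Composing $Y$ with such a map preserves (i)--(iii). \qed

\end{document}
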